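# A Robustness Threshold of $(Fn^2)^{1/3}$ for the Worst-Case Accuracy of Uniform-Weight Local Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sundaram and Gharesifard proved that on a $(2F+1)$-robust network, Local Filtering dynamics approach the convex hull of the local minimizers despite $F$ adversaries per neighborhood. We determine how much more can be guaranteed on undirected $r$-robust networks with at most $n$ nodes, where $r\ge 2F+1$ and $n\ge 2r$. For uniform edge weights and scalar quadratic costs with minimizers in $[0,1]$, the worst-case distance to the optimum is $\Theta(\min\{1,Fn^2/r^3\})$. The lower bound needs no adversary. The threshold $r\asymp(Fn^2)^{1/3}$ is shared by every robust summation rule, in the sense of Gaucher, Dieuleveut and Hendrikx, that has a fixed robustness coefficient and uses the same weights. Far below the threshold, an arbitrarily small minority of non-adversarial nodes can determine the outcome, even when all degrees are equal and all $F$-local sets are small. We also show that for $r\ge3$, an $r$-robust graph has algebraic connectivity $\Omega(r^3/n^2)$, and that this order is attained.

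## I. Introduction

In resilient distributed optimization, agents try to minimize the average of their private costs while some of them send false information. Sundaram and Gharesifard [1] proposed *Local Filtering (LF) dynamics*, in which each node ignores its most extreme neighbors before averaging and taking a gradient step. They proved that $(2F+1)$-robustness, a graph property from [2], confines the limit points to the convex hull of the local minimizers. They also showed that a large $F$-local set forces a large error on any algorithm with this guarantee. They left two questions open: how close to the optimum the dynamics come under given conditions on the topology, and whether other graph structures obstruct them.

Later work gives partial answers. On general graphs, Su and Vaidya [3] show that a related algorithm minimizes a weighted sum of the costs, but their lower bound on the weights is exponentially small in the network size. The bounds in [4], [5], [6] require spectral or contraction conditions. In particular, Gaucher, Dieuleveut and Hendrikx [4] analyze a broad class of trimming and clipping rules through algebraic connectivity, and ask in their Remark 3.7 how it relates to robustness. Large algebraic connectivity is known to imply robustness [8]; we need the converse direction.

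On the negative side, Wu, Chen and Ling [6] give adversary-free examples of disagreement, and identify the bias caused by mixing matrices that are not doubly stochastic. Peng, Li, Vlaski and Ling [7] prove an error lower bound proportional to the local fraction of corrupted neighbors, which is at most $F/r$ here. Our examples have error close to $1$ while $F/r$ is arbitrarily small, the nominal weights are doubly stochastic, and the LF dynamics reach consensus.

### Statement of Contributions

We measure error on scalar quadratic costs with minimizers in $[0,1]$, so the convex hull guarantee amounts to an error of at most $1$. For undirected $r$-robust graphs with at most $n$ nodes, the relevant parameter is
$$\kappa=\frac{Fn^2}{r^3}.$$

Our first contribution is the order of the worst-case error of LF dynamics with uniform weights: it is $\Theta(\min\{1,\kappa\})$ (Theorem VII.2). Robustness $2F+1$ thus suffices for safety, while a guarantee of accuracy takes robustness of order $(Fn^2)^{1/3}$. The upper bound allows $F$-local Byzantine adversaries and has a counterpart for convex costs with bounded subgradients. The lower bound uses no adversaries.

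Second, changing the filter within the class of [4] does not move the threshold. With uniform weights and a fixed robustness coefficient, every such rule has worst-case error tending to $0$ as $\kappa\to0$, and at least $1-o(1)$ as $\kappa\to\infty$ (Theorems V.1 and VII.1). The graphs in the latter result have small $F$-local sets, so they exhibit an obstruction different from the one in [1].

Third, for fixed $r$, no choice of LF weights bounded below independently of $n$ improves on the convex hull guarantee (Theorem VI.1).

Finally, we determine the order of the smallest algebraic connectivity of a robust graph (Section IV).

### Organization

Sections II and III give notation and the model. Section IV relates robustness to algebraic connectivity, and Section V derives the upper bounds. Section VI constructs the examples, Section VII establishes the threshold, and Section VIII lists open problems.

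## II. Mathematical Notation and Terminology

Graphs $\mathcal G=(V,\mathcal E)$ are simple and undirected, with at least two nodes. We write $\mathcal N_i$ for the neighbors of node $i$ and $\Delta$ for the maximum degree. A graph is *degree-regular* if all degrees are equal. Its *algebraic connectivity* is its second smallest Laplacian eigenvalue.

A set is *$r$-reachable* if one of its nodes has at least $r$ neighbors outside it. A graph is *$r$-robust* if, of any two disjoint nonempty sets, one is $r$-reachable. For $r\ge2$, considering a singleton and its complement shows that all degrees are then at least $r$. A proper subset of $V$ is *$F$-local* if each outside node has at most $F$ neighbors in it. Let $\tau_F$ be the largest size of such a set. The integer $F$ is always positive.

For a vector $x$, let $\bar x$ be the mean of its entries, $\sigma(x)$ their standard deviation, and $D(x)=\max_i x_i-\min_i x_i$. Both $\sigma$ and $D$ are seminorms, and $\sigma\le D/2$.

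A product $A_1\cdots A_j$ of row-stochastic matrices defines a *walk* $Z_0,\dots,Z_j$ whose $l$-th step uses $A_l$. Entry $i$ of $A_1\cdots A_jb$ is the expectation of $b_{Z_j}$ given $Z_0=i$.

## III. Review of Local Filtering Dynamics

### A. The Model

An $F$-local set of nodes, possibly empty, is adversarial and may send arbitrary values, different for each neighbor. The remaining *regular* nodes form the set $\mathcal R$. They seek to minimize the average $f$ of their convex costs $f_i:\mathbb R\to\mathbb R$, and update by
$$x_i(t+1)=y_i(t)-\alpha_td_i(t),\qquad d_i(t)\in\partial f_i(y_i(t)).$$
We fix any step-sizes with $0\le\alpha_t<1$, $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$.

In the LF dynamics, node $i$ discards the $F$ largest received values above $x_i(t)$, or all of them if there are fewer. It does the same for the smallest values below $x_i(t)$. Then $y_i(t)$ is a convex combination of $x_i(t)$ and the retained values, with weights at least some $\eta>0$.

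In *uniform LF*, each retained neighbor has weight $w=1/(2\Delta)$. Let $z_{ij}$ be the value received from $j$ minus $x_i$. Then
$$y_i=x_i+w\Phi_i, \tag{1}$$
where $\Phi_i$ is the sum of the retained $z_{ij}$. Call $S\subseteq\mathcal N_i$ *admissible* if $|\mathcal N_i\setminus S|\le F$.

**Definition III.1.** For $\rho\ge1$, a *$\rho$-filter* is any way of choosing $\Phi_i$ in (1) such that, at every time and for every admissible $S$,
$$\Big|\Phi_i-\sum_{j\in S}z_{ij}\Big|^2\le\rho F\sum_{j\in S}z_{ij}^2. \tag{2}$$

Condition (2) is the $(F,\rho)$-robust summation property of [4, Def. 3.1] with unit edge weights. It holds with $\rho=2$ for the clipping rule CS$_+$ and with $\rho=4$ for the geometric trimmed sum [4, Thm. 4.1]. We allow $\Phi_i$ to depend on the node, the time, the topology and the entire history of the network.

To measure accuracy, take $f_i(x)=\frac12(x-b_i)^2$ with $b_i\in[0,1]$. The minimizer $x^*$ of $f$ is the mean of the regular $b_i$. Define
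$$\operatorname{err}(\mathcal G)=\sup\ \limsup_{t\to\infty}\ \max_{i\in\mathcal R}|x_i(t)-x^*|,$$
with the supremum over $b$, the initial states, the adversarial set and its behavior. LF trajectories started in $[0,1]$ stay there, so for them the gradients may be capped as in [1].

### B. Linear Representations

Rewriting a filtered update as a linear one is an idea of Vaidya [9], also used in [1]. Uniform weights admit the following precise form.

**Lemma III.2.** *In uniform LF, for each admissible $S$ there are $a_{ij}\in[0,1]$ with*
$$\Phi_i=\sum_{j\in S}a_{ij}z_{ij},\qquad \sum_{j\in S}(1-a_{ij})\le F.$$
*In particular, uniform LF is a $1$-filter.*

*Proof.* For a nonnegative vector $v$, let $\psi(v)=\min_{|W|\le F}\sum_{j\notin W}v_j$. Its restriction $v_S$ satisfies $\psi(v_S)\le\psi(v)\le\sum_Sv_j$. Let $z^\pm$ be the positive and negative parts of $(z_{ij})_j$. Since $\Phi_i=\psi(z^+)-\psi(z^-)$,
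$$\psi(z_S^+)-\sum_Sz_j^-\ \le\ \Phi_i\ \le\ \sum_Sz_j^+-\psi(z_S^-).$$
Each bound is $\sum_Sz_{ij}$ with at most $F$ terms deleted. Writing $\Phi_i$ as a convex combination of the two gives the coefficients. Cauchy–Schwarz then gives (2) with $\rho=1$. ∎

For quadratic costs, $x(t+1)=(1-\alpha_t)y(t)+\alpha_tb$, with vectors indexed by $\mathcal R$. Put
$$\Gamma_t=\prod_{v<t}(1-\alpha_v)^{-1},\qquad \beta_t=\Gamma_{t+1}-\Gamma_t=\alpha_t\Gamma_{t+1}.$$
Then $\Gamma_t\to\infty$, and the rescaled vectors $X(t)=\Gamma_tx(t)$ and $Y(t)=\Gamma_ty(t)$ satisfy
$$X(t+1)=Y(t)+\beta_tb. \tag{3}$$

**Lemma III.3.** *Suppose $Y(t)=A(t)X(t)+e(t)$ with $A(t)$ stochastic. Suppose that, for some $T_0$, every product of at least $T_0$ of these matrices maps $b$ to a vector with entries at most $\zeta$. Then*
$$\limsup_t x_i(t)\le\zeta+\limsup_t\frac1{\Gamma_t}\sum_{v<t}\|e(v)\|_\infty .$$

*Proof.* With $\Pi_{t,v}=A(t-1)\cdots A(v)$, we have
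$$X(t)=\Pi_{t,0}X(0)+\sum_{v<t}\Pi_{t,v+1}\big(\beta_vb+e(v)\big).$$
Divide by $\Gamma_t$. The initial term tends to zero. So do the last $T_0$ terms involving $b$, because $\beta_v/\Gamma_t\le\alpha_v$. The other terms involving $b$ contribute at most $\zeta$. ∎

Taking $\zeta=1$ and using the symmetry $x\mapsto1-x$ recovers the bound $\operatorname{err}(\mathcal G)\le1$ for uniform LF.

## IV. Algebraic Connectivity of Robust Graphs

Robustness supplies one well-connected node at a time. Applying it repeatedly yields many edges, as in the edge counts of [10]. We use this to find many edges across every short interval of a sorted vector.

**Theorem IV.1.** *Consider a $3q$-robust graph on $h$ nodes, where $q\ge1$ is an integer, and let $\lambda=q^3/h^2$. For $x\in\mathbb R^h$, let $D_q(x)$ be the $q$-th largest entry minus the $q$-th smallest, and let*
$$Q(x)=\Big(\frac1h\sum_{\{i,j\}\in\mathcal E}(x_i-x_j)^2\Big)^{1/2}.$$
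*Then $Q(x)\ge\sqrt\lambda\,\max\{D_q(x),\sigma(x)\}$. In particular, an $r$-robust graph on $n$ nodes has algebraic connectivity at least $\lfloor r/3\rfloor^3/n^2$.*

*Proof.* Label the nodes so that $x_1\le\dots\le x_h$. Choose indices $q=i_0<\dots<i_J=h-q+1$ with consecutive differences at most $q$ and $J\le h/q$.

Fix $j$, and consider the sets $\{1,\dots,i_{j-1}\}$ and $\{i_j,\dots,h\}$. Both have at least $q$ nodes. Repeat the following $q$ times: use robustness to find a node with at least $3q$ neighbors outside its set, and remove it from that set. At each stage fewer than $2q$ nodes belong to neither set, so the chosen node has at least $q$ neighbors in the opposite set. This produces $q^2$ distinct edges between the two original sets.

An edge may be counted for several $j$. Its squared difference is at least the sum of $(x_{i_j}-x_{i_{j-1}})^2$ over those $j$. Hence
$$hQ^2\ge q^2\sum_{j=1}^J(x_{i_j}-x_{i_{j-1}})^2\ge\frac{q^2D_q^2}{J}\ge\frac{q^3D_q^2}{h}.$$

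Next, let $\delta_i$ be the distance from $x_i$ to $I=[x_q,x_{h-q+1}]$. Fewer than $2q$ nodes have values outside $I$, so each of them has at least $q$ neighbors with values in $I$. Thus $hQ^2\ge q\sum_i\delta_i^2$. Since $h>3q$, we have $\lambda\le q/9$. Measuring deviations from the midpoint of $I$ gives
$$\sigma\le\frac{D_q}2+\frac Q{\sqrt q}\le\Big(\frac12+\frac13\Big)\frac Q{\sqrt\lambda}.$$
The last claim follows from the Rayleigh characterization of algebraic connectivity. ∎

**Example IV.2.** Take $\ell\ge3$ *cells* $C_k$, $k\in\mathbb Z_\ell$, each of even size $m>F$. Join every node of $C_k$ to every node of $C_{k+1}$, and call these *ring edges*.

This graph is $(m/2)$-robust. Of two disjoint nonempty sets, one has at most $m/2$ nodes in $C_0$. If that set is not $(m/2)$-reachable, it misses $C_1$, hence $C_2$, and eventually every cell, which is impossible.

Similarly, an $F$-local set with more than $F$ nodes in one cell would contain the next cell, and then all of $V$. Therefore $\tau_F\le F\ell$. Both properties survive the addition of edges.

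For $m=2r$ and $n=\ell m$, the vector equal to $\cos(2\pi k/\ell)$ on $C_k$ has Laplacian eigenvalue $4m\sin^2(\pi/\ell)\le32\pi^2r^3/n^2$. The order in Theorem IV.1 is therefore attained.

## V. A Sufficient Condition for Near-Optimality

We now bound the movement of the average state by the decrease in disagreement. The first step is a version of the variance and bias estimates in [4, Thm. 3.3]. For LF, the bound on $D_q$ in Theorem IV.1 improves $\sqrt\kappa$ to $\kappa$.

**Theorem V.1.** *Let $\mathcal G$ be $r$-robust with at most $n$ nodes, where $r\ge2F+1$. Suppose the regular nodes use a $\rho$-filter and $\rho\kappa\le1/2048$. Set $\theta=23\sqrt{\rho\kappa}$; for uniform LF, with $\rho=1$, one may instead set $\theta=192\kappa$. Then:*

1. *$\operatorname{err}(\mathcal G)\le\theta$.*
2. *For convex costs with subgradients bounded by $L$, the regular nodes reach consensus, and $f$ has a subgradient of magnitude at most $2\theta L$ at every limit point of their states.*

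*Proof.* The subgraph on $\mathcal R$ is $(r-F)$-robust, since each of its nodes loses at most $F$ neighbors. Apply Theorem IV.1 to it, with $h=|\mathcal R|$ and $q=\lfloor(r-F)/3\rfloor$. As $n>r$, we have $F/r\le\kappa\le1/2048$. Consequently,
$$q\ge r/4\ge F,\qquad \lambda\ge\frac F{64\kappa}\ge32\rho F.$$

Let $\mathcal L$ be the Laplacian of this subgraph. Condition (2) with $S=\mathcal N_i\cap\mathcal R$ gives
$$y=(I-w\mathcal L)x+w\xi,\qquad \frac1h\sum_i\xi_i^2\le2\rho F\,Q(x)^2.$$
The eigenvalues of $w\mathcal L$ lie in $[0,1]$, so
$$\sigma((I-w\mathcal L)x)\le\sqrt{\sigma(x)^2-wQ(x)^2}\le\sigma(x)-\tfrac12w\sqrt\lambda\,Q(x).$$
Since $\sqrt{2\rho F}\le\sqrt\lambda/4$, it follows that
$$\sigma(x)-\sigma(y)\ge\tfrac14w\sqrt\lambda\,Q(x)\ge\tfrac14w\lambda\max\{\sigma(x),D_q(x)\}. \tag{4}$$
For either class of costs, $\sigma(x(t+1))\le(1-w\lambda/4)\sigma(x(t))+O(\alpha_t)$. This proves consensus.

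We claim that there is a seminorm $U\le\theta D$ such that, at every step,
$$|\bar y-\bar x|\le U(x)-U(y). \tag{5}$$
For a general filter, $|\bar y-\bar x|\le w\sqrt{2\rho F}\,Q(x)$. By (4), we may take $U=4\sqrt{2\rho F/\lambda}\,\sigma$.

For uniform LF, Lemma III.2 gives $|\xi_i|\le FD(x)$. Each regular node has at least $2q$ regular neighbors whose values are at most the $q$-th largest entry of $x$. Their total weight in $y_i$ is at least $w(2q-F)\ge wq$. The same holds for neighbors whose values are at least the $q$-th smallest entry. Therefore
$$D(x)-D(y)\ge wq\big(D(x)-D_q(x)\big).$$
Now $|\bar y-\bar x|\le wF(D(x)-D_q(x))+wFD_q(x)$. Together with (4), this proves (5) for
$$U=\frac FqD+\frac{4F}\lambda\sigma\le\frac{3F}\lambda D\le192\kappa D.$$

For part 1, inequality (5) is homogeneous and so applies to $X$ and $Y$. By (3),
$$|\bar X(t+1)-\bar X(t)-\beta_tx^*|\le U(X(t))-U(X(t+1))+\theta\beta_t.$$
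Summing and dividing by $\Gamma_t$ gives $\limsup|\bar x(t)-x^*|\le\theta$.

For part 2, let $g(t)=\bar x(t)+U(x(t))$. By consensus and (5), all $x_i(t)$ and $y_i(t)$ are within $o(1)$ of $g(t)$. Also,
$$g(t+1)\le g(t)-\alpha_t\big(\bar d(t)-2\theta L\big).$$
Suppose the right derivative of $f$ at a point $a$ satisfies $f'_+(a)>2\theta L$, and fix $\varepsilon>0$. For large $t$, whenever $g(t)>a+\varepsilon$, the value of $g$ decreases by at least $\alpha_t(f'_+(a)-2\theta L)$. At other times it increases by at most $O(\alpha_t)$. The step-size conditions therefore imply $\limsup g(t)\le a$.

If a limit point $x^\circ$ had $f'_-(x^\circ)>2\theta L$, this argument would apply to some $a<x^\circ$, a contradiction. Hence $f'_-(x^\circ)\le2\theta L$, and by symmetry $f'_+(x^\circ)\ge-2\theta L$. ∎

## VI. Networks in Which a Minority Decides

### A. The Construction

Filtering can make an undirected edge carry influence in only one direction. We add edges between a short arc of the ring and all of its cells. Each endpoint on the arc has only $F$ such edges, so its update can be written without them. The other endpoints have too many to ignore. The associated walk is then repeatedly sent back to the arc, as in diffusion with stochastic resetting [11].

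Let $N\ge2$, $c\ge1$ and $s,p\ge4F$ be integers, with $F\mid s$ and $p$ even. Start from Example IV.2 with
$$\ell=2Nc,\qquad m=2Nsp/F\ \ge\ 16\max\{s,p\}.$$
The cells $C_k$ with $-c<k\le c$ form the *core*. Designate $s$ nodes of every cell as *listeners*, and $m/2$ other nodes of every core cell as *speakers*. Add two kinds of edges.

- **Long edges.** Treat even and odd cells separately. For each parity, split the $Ncs$ listeners into groups of size $F$, and the $cm/2$ speakers into groups of size $p$. There are $Ncs/F$ groups of each kind. Pair the groups and join each pair completely. If $c\mid p$, choose each speaker group to have $p/c$ nodes in every core cell of its parity.
- **Padding edges.** Within each cell, place a $(p-F)$-regular graph on the speakers and a $p$-regular graph on the nodes that are neither speakers nor listeners. These exist because $m/2$ and $p$ are even and $m/2-s>p$.

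No edge is added twice: ring edges join opposite parities, long edges do not, and padding edges avoid listeners. The resulting graph $\mathcal G(N,c,s,p)$ is $(m/2)$-robust, has $\tau_F/|V|\le F/m$, and has all degrees equal to $\Delta=2m+p$.

For a speaker $i$, let $S_i$ be $\mathcal N_i$ without its $F$ long-edge neighbors. For all other nodes, let $S_i=\mathcal N_i$. Every $S_i$ is admissible. A step from $i$ into $S_i\cup\{i\}$ stays in the same cell, enters an adjacent cell, or enters the core.

### B. Arbitrary Weights

**Theorem VI.1.** *Let $r\ge2F+1$, $N\ge3$, and let $c$ be even. The graph $\mathcal G(N,c,4F,2r)$ is $r$-robust, has $n=32N^2cr$ nodes of degree $(32N+2)r$, and has $\tau_F\le n/(32N)$. There is $b\in\{0,1\}^V$ with $x^*=1-2/N$ such that, without adversaries, all LF dynamics with weights at least $\eta$ satisfy*
$$\limsup_t x_i(t)\le\exp\Big(-\frac{\eta^2Fn}{64N^2}\Big)\qquad\text{for every } i.$$

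*Proof.* The graph properties follow from $m=16Nr$. Set $b_i=0$ on the cells with $-2c<k\le2c$, and $b_i=1$ elsewhere.

We use [1, Prop. V.1]. It states that, with an $F$-local adversarial set and degrees at least $2F+1$, each $y_i$ is a convex combination of $x_i$ and the values of the regular neighbors, with at least $|\mathcal N_i|-2F$ neighbor weights of size at least $\eta/2$. Apply it separately to each $i$, formally regarding $\mathcal N_i\setminus S_i$ as adversarial. We obtain $y(t)=A(t)x(t)$, where row $i$ is supported on $S_i\cup\{i\}$.

From any node, the walk moves to a listener with probability at least $(2s-2F)\eta/2\ge s\eta/2$. From a listener it enters the core with probability at least $(p-2F)\eta/2\ge p\eta/4$.

A walk ending where $b=1$ must have avoided the core during its last $c$ steps. Grouping those steps in pairs bounds the probability of this event by $(1-\eta^2sp/8)^{c/2}$. Since $spc=Fn/(4N^2)$, Lemma III.3 gives the result. ∎

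The degree does not depend on $c$. If $\eta$ stays bounded below as $c\to\infty$, the error approaches $1-2/N$, and $N$ is arbitrary.

### C. Nearly Uniform Weights

To reach larger robustness, we use the fact that a nearly unbiased walk moves slowly around the ring. From now on, take
$$s=uF,\qquad p=NFc,\qquad u\ge4,\qquad c\ge N,\qquad N\text{ even}.$$
Then
$$m=2N^2cuF,\qquad |V|=4N^3c^2uF,\qquad \frac{F|V|^2}{m^3}=\frac{2c}u. \tag{6}$$
We have $1/6\le wm\le1/4$. The rates of return to the core and of diffusion around the ring are measured by
$$\gamma=w^2sp,\qquad \mu=4wm\sin^2(\pi/\ell).$$
From $sp=mF/(2N)$ and $\sin x\le x$, we get
$$\gamma\ge\frac{wF}{12N},\qquad \frac\mu\gamma\le\frac{240Nu}c. \tag{7}$$

Call a stochastic matrix *$B$-balanced* if each row $i$ is supported on $S_i\cup\{i\}$ and its entries $wa_{ij}$, $j\in S_i$, satisfy the following:

1. $0\le a_{ij}\le3/2$.
2. The $a_{ij}$ average at least $1/2$ over every subset of $S_i$ of size at least $2F$.
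3. The sum of $|a_{ij}-1|$ over the ring neighbors of $i$ is at most $B$.

By Lemma III.2, uniform LF without adversaries is represented by $F$-balanced matrices.

**Lemma VI.2.** *Let $\phi_i=\sin^2(\pi k/\ell)$ for $i\in C_k$, and let*
$$\delta=\frac{305}{N^2}+\frac{38B}{Fc},\qquad \zeta>\frac{\mu+\gamma\delta}{2\mu+\gamma}.$$
*Every sufficiently long product of $B$-balanced matrices maps $\phi$ to a vector with entries at most $\zeta$.*

*Proof.* Put $\phi_*=5/(2N^2)$. On the core, $\phi\le(\pi c/\ell)^2\le\phi_*$. Across a ring edge, $\phi$ changes by at most $\pi/\ell\le\phi_*$. Thus no step of the walk increases $\phi$ by more than $\phi_*$.

Let $P_j$ be the probability that $Z_j$ is a listener. A non-listener moves to a listener with probability at most $3ws$. A listener moves to a non-listener with probability at least $w(m-s)\ge1/12$. Hence $P_{j+1}\le\frac{11}{12}P_j+3ws$. It follows that $P_j\le40ws$ for all large $j$, uniformly over the matrices and the starting node.

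Let $E_j=\mathbb E\,\phi_{Z_j}$. From every node, the walk follows a ring edge to a listener with probability at least $ws$. Therefore
$$\mathbb E\big[\phi_{Z_j}\mathbf 1\{Z_j\text{ is a listener}\}\big]\ge ws(E_{j-1}-\phi_*)\ge ws(E_j-2\phi_*).$$

Now consider the expected change of $\phi$ in one step from $i$. If all ring coefficients were $1$, ring edges would contribute exactly $\mu(\frac12-\phi_i)$. Their deviations add at most $\pi wB/\ell$. Padding edges contribute zero. Long edges contribute only when $i$ is a listener, and then at most $\frac32wp\phi_*-\frac12wp\phi_i$. For large $j$, we obtain
$$E_{j+1}\le\Big(1-\mu-\frac\gamma2\Big)E_j+\frac\mu2+\frac{\pi wB}\ell+61\gamma\phi_*.$$
By (7), $w/\ell\le6\gamma/(Fc)$, so the last three terms sum to at most $(\mu+\gamma\delta)/2$. Since $0<\mu+\gamma/2<1$, iteration proves the claim. ∎

## VII. The Robustness Threshold

Our next result shows that for large $\kappa$, a single instance defeats all $\rho$-filters.

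**Theorem VII.1.** *For every $\rho\ge1$ and $\varepsilon\in(0,1)$ there is $K$ with the following property. Whenever $r\ge2F+1$ and $Fn^2/r^3\ge K$, there are a degree-regular $r$-robust graph with at most $n$ nodes and a vector $b\in\{0,1\}^V$ such that:*

1. *$\tau_F\le\varepsilon|V|$ and $x^*\ge1-\varepsilon$.*
2. *Without adversaries, every $\rho$-filter gives $\limsup_t x_i(t)\le\varepsilon$ for all nodes and all initial states.*

A general filter need not produce convex combinations, so Lemma VI.2 does not apply directly. The proof is in the Appendix. With Theorem V.1, this places the threshold at $r\asymp(Fn^2)^{1/3}$ for every fixed $\rho$. For uniform LF, we obtain the order of the error throughout the range.

**Theorem VII.2.** *There is an absolute constant $c_0>0$ such that, for all $r\ge2F+1$ and $n\ge2r$, uniform LF satisfies*
$$c_0\min\{1,\kappa\}\ \le\ \max_{\mathcal G}\operatorname{err}(\mathcal G)\ \le\ \min\{1,2048\kappa\}.$$
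*The maximum is over $r$-robust graphs with at most $n$ nodes. The lower bound holds on a degree-regular graph without adversaries.*

*Proof.* The upper bound follows from Theorem V.1 and $\operatorname{err}(\mathcal G)\le1$.

Take $K$ from Theorem VII.1 with $\rho=1$ and $\varepsilon=1/4$. If $\kappa\ge K$, that theorem gives error at least $1/2$. Assume $\kappa<K$, and set $N=40$ and $C=64000N+KN^2$.

Suppose first that $n\le Cr$. The complete graph on $2r$ nodes is $r$-robust. Give $F$ nodes $b_i=1$ and the others $b_i=0$, and start from $x(0)=b$. The latter nodes never move, so the error is at least $F/(2r)\ge\kappa/(2C^2)$.

Now suppose $n>Cr$, and use the graph of Section VI-C with
$$c=\Big\lfloor\frac n{32Nr}\Big\rfloor\ge2000,\qquad u=4\Big\lceil\frac r{N^2cF}\Big\rceil.$$
We have $N^2cF\le N^2Fn/r=N^2\kappa r^2/n\le r$, and hence $u\le8r/(N^2cF)$. By (6), $4r\le m/2\le8r$. The graph is therefore $r$-robust and has $2Ncm\le n$ nodes. Since $c\ge n/(64Nr)$,
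$$\frac cu\ge\frac{N^2c^2F}{8r}\ge2^{-15}\kappa.$$

Choose $b=\phi$, so that $x^*=1/2$. With $B=F$, Lemma VI.2 has $\delta<1/4$. By Lemma III.3 and (7), the error is at least
$$\frac12-\frac{\mu+\gamma/4}{2\mu+\gamma}=\frac1{4(1+2\mu/\gamma)}\ge\frac1{4(1+480N\cdot2^{15}/\kappa)}.$$
This is at least an absolute constant times $\min\{1,\kappa\}$. ∎

**Remark VII.3.** The graphs of Section VI-C do admit accurate algorithms of a different kind. They have at most $F\ell$ adversaries, and their connectivity is at least their robustness [2], hence at least $m/2>2F\ell$. Byzantine broadcast tolerates $t$ faults on a known graph with more than $3t$ nodes and connectivity greater than $2t$ [12]. Nodes that know the labeled graph can thus agree on a vector in $[0,1]^V$ that equals $b$ on $\mathcal R$. Its mean is within $F/m$ of $x^*$. The failure in Theorem VII.1 is therefore caused by filtering.

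## VIII. Directions for Future Research

We determined the order of the worst-case error of uniform LF on undirected robust graphs, and showed that all $\rho$-filters with fixed $\rho$ share its threshold. Two questions remain. For small $\kappa$, our bound for general filters is $O(\sqrt{\rho\kappa})$, and it would be useful to know which of them attain the rate $O(\kappa)$ of LF. Also, the threshold concerns uniform edge weights. Theorem VI.1 covers arbitrary LF weights, but does not determine the robustness that the best nonuniform weights require.

## Appendix: Proof of Theorem VII.1

We write each update as a balanced matrix plus a remainder, and show that the accumulated remainder is small.

**Parameters.** Use the graph of Section VI-C with $c=Mu$. Let $\omega=\sin^2(\pi\varepsilon/4)$ and $B=\sqrt{2m\rho F}$. By (6), $B/(Fc)=2N\sqrt{\rho/M}$. Choose an even $N\ge\max\{16\rho,2/\varepsilon\}$, and then an integer $M\ge N$, large enough that
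$$\frac{240N}M+\frac{305}{N^2}+76N\sqrt{\frac\rho M}<\frac{\varepsilon\omega}2.$$
Both depend only on $\rho$ and $\varepsilon$. The left side is an upper bound on $\mu/\gamma+\delta$.

Set $b_i=1$ if $\phi_i\ge\omega$, and $b_i=0$ otherwise. At most $\varepsilon\ell/2+1\le\varepsilon\ell$ cells have $b=0$, and $\tau_F/|V|\le F/m\le\varepsilon$. This proves part 1. Since $b\le\phi/\omega$, Lemma VI.2 shows that long products of $B$-balanced matrices map $b$ to vectors with entries at most $\varepsilon/2$.

Fix an execution. Write $D(t)=D(X(t))$, and let $H(t)$ be the largest value of $|X_i(t)-X_j(t)|$ over nodes in the same or adjacent cells.

**Step 1: A balanced representation.** By (2) with $S=S_i$, we can write
$$\Phi_i=\sum_{j\in S_i}(1+\nu_j)z_{ij},\qquad \sum_j\nu_j^2\le\rho F,$$
by taking $\nu$ proportional to $(z_{ij})_{j\in S_i}$. Call $j$ *heavy* if $|\nu_j|>1/4$. The sum of $|\nu_j|$ over heavy indices is at most $4\rho F$.

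Reset each heavy coefficient to $1$. If $i$ is a listener and a heavy $j$ is its long-edge neighbor, redistribute $\nu_j$ equally among the $p/c=NF$ long-edge neighbors of $i$ in the cell of $j$. Redistribution changes any coefficient by at most $4\rho/N\le1/4$ in total.

The final coefficients $a_{ij}$ lie in $[1/2,3/2]$. They define a stochastic matrix $A(t)$ with diagonal entries at least $1-\frac32w\Delta=1/4$. It is $B$-balanced, by Cauchy–Schwarz over the $2m$ ring edges. Each heavy term was either deleted from a ring or padding edge, or moved within one cell. Hence
$$Y(t)=A(t)X(t)+e(t),\qquad \|e(t)\|_\infty\le4\rho wF\,H(t). \tag{8}$$

**Step 2: Contraction of the range.** Fix an even core cell $C_k$ and a node of $C_{k+1}$. From any starting node, the walk can reach that node in four steps:

1. It moves to, or stays in, an odd cell, with probability at least $\min\{wm,1/4\}\ge1/6$.
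2. It moves to a listener in an even cell, with probability at least $ws$.
3. It follows a long edge into $C_k$, with probability at least $wp/(2c)$.
4. It moves to the chosen node, with probability at least $w/2$.

There are $cm$ such target nodes. The column minima of any product of four matrices $A(t)$ therefore sum to at least $wm\gamma/24\ge wF/(1728N)$. Such a product reduces $D$ by at least that fraction. By (3) and (8),
$$D(t+4)\le\Big(1-\frac{wF}{1728N}\Big)D(t)+\sum_{v=t}^{t+3}\big(8\rho wF\,H(v)+\beta_v\big). \tag{9}$$

**Step 3: Smoothing along the ring.** Let $P$ be the stochastic matrix with weight $w$ on each ring edge and the remaining weight on the diagonal. Condition (2) with $S=\mathcal N_i$, together with (6) and $N\ge16\rho$, gives
$$\|Y(t)-PX(t)\|_\infty\le w\big(p+\sqrt{\rho F\Delta}\big)D(t)\le D(t)/u.$$

We claim that for each integer $T\ge1$, rows of the power $P^T$ belonging to the same or adjacent cells are within total variation distance
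$$\varepsilon_T=2(2/3)^T+\sqrt{3/(2T)}.$$
Whenever this walk changes cells, it lands uniformly in the new cell. It fails to move in $T$ steps with probability at most $(2/3)^T$. Replacing both starting nodes by uniform nodes of their cells thus costs at most $2(2/3)^T$, and it remains to compare cell indices.

Call a step *active* with probability $4wm\in[2/3,1]$. An active step changes the index by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and other steps leave it unchanged. Given $J$ active steps, the displacement is a centered $\operatorname{Bin}(2J,\frac12)$ variable. Its total variation distance from its unit shift is $\binom{2J}J4^{-J}\le(J+1)^{-1/2}$. Since $J$ is binomial, $\mathbb E[(J+1)^{-1}]\le3/(2T)$. Jensen's inequality proves the claim.

Expanding (3) over $T$ steps now gives
$$H(t+T)\le\varepsilon_TD(t)+\sum_{v=t}^{t+T-1}\Big(\frac{2D(v)}u+\beta_v\Big). \tag{10}$$

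**Step 4: The accumulated remainder.** Put
$$\widehat D_t=wF\sum_{v<t}D(v),\qquad \widehat H_t=wF\sum_{v<t}H(v).$$
Sum (9) and (10) over all starting times for which the index on the left is less than $t$. Using $wF\le1/u$, we obtain
$$\widehat D_t\le1728N\big(32\rho\widehat H_t+4\Gamma_t\big)+O(1),$$
$$\widehat H_t\le\Big(\varepsilon_T+\frac{2T}u\Big)\widehat D_t+\frac Tu\Gamma_t+O(1).$$
The $O(1)$ terms come from the first few states and do not depend on $t$.

Let $\chi=1728N(\varepsilon_T+2T/u)$. Choose $T$, and then $u_0\ge4$, so that $\chi\le\varepsilon/(80\rho)$ for all $u\ge u_0$. These choices depend only on $\rho$ and $\varepsilon$. Substitution gives
$$\widehat H_t\le32\rho\chi\widehat H_t+5\chi\Gamma_t+O(1).$$
As $32\rho\chi\le1/2$, we get $\widehat H_t\le10\chi\Gamma_t+O(1)$. By (8),
$$\sum_{v<t}\|e(v)\|_\infty\le4\rho\widehat H_t\le\frac\varepsilon2\Gamma_t+O(1).$$
Lemma III.3 now proves part 2 for every $u\ge u_0$.

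**Step 5: Size and robustness.** Let $u$ be the largest integer with $4N^3M^2u^3F\le n$. Since $\kappa\ge K$ and $r\ge F$, we have $n/F\ge\sqrt K$. Thus $u\ge u_0$ when $K$ is large enough, and then $n/8\le|V|\le n$. By (6),
$$\Big(\frac m2\Big)^3=\frac{F|V|^2}{16M}\ge\frac{Fn^2}{1024M}\ge r^3,$$
provided also that $K\ge1024M$. The graph is therefore $r$-robust. ∎
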